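# On the Distance from the Linear-Quadratic Regulator to Totally Ordered Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohlin, Pates and Arcak solve the Bellman equation on a cone exactly when the minimization splits into totally ordered blocks. We determine how well such problems, with any number of blocks, can approximate the Riccati operator. The plant has an invertible state matrix, $m$ independent inputs and at least $m+\min(m,3)+1$ states. The error is measured in spectral norm, over the normalized cost matrices for which one frozen gain is accurate to within a small $\varepsilon$. The least possible error is exactly $\min(m,3)\,\varepsilon/3$. From three inputs on, no problem in the class therefore improves on the frozen gain. For the fully actuated integrator with at least seven states, this last conclusion holds on every interval $aI\preceq\lambda\preceq bI$ with $0<a<b$. Finally, with at least $2m+1$ states, exactly solvable problems with finitely many actions, decomposable or not, remove at most the fraction $\min\{2/(m+2),\,2^{3-m/6}\}$ of the error of the frozen gain.

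## I. Introduction

How far is the Linear-Quadratic Regulator (LQR) from a shortest path problem? The framework of [1] places LQR [2] next to Stochastic Shortest Path problems (SSP) [3] and Linearly solvable Markov Decision Processes (LDP) [4]. In each of them the Bellman equation is solved by a linear function on a cone. The sufficient condition of [1] asks that the minimization split into independent blocks, each totally ordered by the dual cone. Such a splitting is valuable, since the blocks can be processed separately and discretized without losing exactness. It is thus natural to ask how accurately problems of this form can reproduce the Riccati operator, if their dynamics, costs and number of blocks may be chosen freely.

Explicit solutions for positive systems with linear cost are given in [5] and related to SSP in [6]. General cones are treated in [7], where exactness is tied to the existence of least elements, and risk-sensitive costs in [8]. These works concern exact solvability and do not measure distances between solvable classes. Scalar convex functions can be approximated by convex piecewise affine ones, although prescribed meshes may prevent this [9]. A related density theorem is proved in [10]. For values ordered by a non-simplicial cone, the existence of entangled tensors [11] suggests an obstruction, but does not give its size.

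We find that the obstruction is as large as it can be once there are three inputs and enough states. Some of our tools come from quantum information theory: averaging over a group [12], the partial transposition test [13], and measure-and-prepare maps [14]. To our knowledge, the resulting bounds and the two inequalities behind them, (11) and (19), are new.

The paper makes three contributions:

- The exact distance from the Riccati operator to the class of [1] on small sets of gains, under the assumptions on the plant given in the abstract.
- The exact distance on intervals $aI\preceq\lambda\preceq bI$ of any size, for the integrator with at least seven states.
- Lower bounds in both settings for all exactly solvable problems with finitely many actions.

Section II formulates the approximation problem and Section III proves the main theorem. Section IV contains examples, Section V treats finite action sets, and Section VI concludes.

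### A. Notation

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\mathcal X$ for the self-dual cone of positive semidefinite ones, and $\preceq$ for the Löwner order. The spectral norm is $\|\cdot\|$. Let
$$\mathcal B_r=\{Z\in\mathbb R^{(r+1)\times r}:\|Z\|\le1\}.$$
We use the standard fact that the product of independent $\mathrm{Beta}(a,b)$ and $\mathrm{Beta}(a+b,c)$ variables is $\mathrm{Beta}(a,b+c)$. By convention, $\mathrm{Beta}(a,0)$ is the constant $1$.

## II. Problem setup

A *model* is an instance of the problem of [1] on the semidefinite cone,
$$\underset{P\in\mathcal P}{\text{Minimize}}\ \sum_{t=0}^\infty \operatorname{tr}\big(h(P)x(t)\big)\quad\text{subject to}\quad x(t+1)=\mathcal A_Px(t),\quad x(0)\in\mathcal X. \tag{1}$$
Here $\mathcal P$ is compact, $h(P)\succ0$, and the linear maps $\mathcal A_P$ depend continuously on $P$ and preserve $\mathcal X$. The model is *exact* if the least element
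$$S(\lambda)=\min_{P\in\mathcal P}\ h(P)+\mathcal A_P^*\lambda \tag{2}$$
exists for all $\lambda\in\mathcal X$. Its Bellman equation is then $\lambda=S(\lambda)$. The following condition from [1] implies exactness.

**Assumption 1.** We have $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_N$, $\mathcal A_P=\sum_i\mathcal A_{P_i}$ and $h(P)=\sum_ih_i(P_i)$. For each $i$ and each $\lambda\in\mathcal X$, the set $\{h_i(P_i)+\mathcal A_{P_i}^*\lambda:P_i\in\mathcal P_i\}$ is totally ordered, and its minimum is attained.

No bound is placed on $N$, and the maps $\mathcal A_P$ need not come from feedback gains.

### A. The Linear-Quadratic Regulator

Consider $y(t+1)=Ay(t)+Bu(t)$ with weights $Q,R\succ0$. Throughout, $A\in\mathbb R^{n\times n}$ is invertible and $B\in\mathbb R^{n\times m}$ has rank $m\ge1$. A gain $K$ defines the affine map
$$T_K(\lambda)=Q+K^\top RK+(A+BK)^\top\lambda(A+BK).$$
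Put $H_\lambda=R+B^\top\lambda B$ and $K_\lambda=-H_\lambda^{-1}B^\top\lambda A$. The Riccati operator $T(\lambda)=T_{K_\lambda}(\lambda)$ is the least of these maps, because
$$T_K(\lambda)-T(\lambda)=(K-K_\lambda)^\top H_\lambda(K-K_\lambda). \tag{3}$$

*Remark II.1.* In [1, Sec. IV-A], a change of variables depending on $\lambda$ splits this minimization into terms $(k+m_i)(k+m_i)^\top-m_im_i^\top$ with $k\in\mathbb R^n$. Each has a least element, which is all that is needed to obtain the Riccati equation. For $n\ge2$, however, these terms are not totally ordered. This leaves open whether another splitting, or a slightly different problem, satisfies Assumption 1.

### B. The approximation problem

Fix any $\lambda_0\succ0$, such as the solution of the algebraic Riccati equation. Let $K_0=K_{\lambda_0}$ and
$$F=A+BK_0=(I+BR^{-1}B^\top\lambda_0)^{-1}A,$$
which is invertible. The loss from freezing the gain is $\Delta(\lambda)=T_{K_0}(\lambda)-T(\lambda)\succeq0$. We test models on the set
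$$\Omega_\varepsilon=\big\{\lambda\in\mathcal X:\ \Delta(\lambda)\preceq2\varepsilon I,\ \ \operatorname{tr}\big(F^\top(\lambda-\lambda_0)F\big)=0\big\}, \tag{4}$$
and define the error
$$e(S)=\sup_{\lambda\in\Omega_\varepsilon}\|S(\lambda)-T(\lambda)\|. \tag{5}$$
By (3), the first condition in (4) confines the optimal gain to a weighted ball around $K_0$. The second normalizes $\lambda$. Lower bounds on (5) remain valid if the normalization is dropped.

The benchmark is the *frozen model* $S=T_{K_0}-\varepsilon I$. For small $\varepsilon$ it is a model with a single action, so it satisfies Assumption 1, and $e(S)\le\varepsilon$.

*Remark II.2.* The quantity (5) is a backward error. If $\lambda=D+S(\lambda)$ for some additional state weight $D$, then $\lambda$ solves the algebraic Riccati equation with $Q+D$ perturbed by $S(\lambda)-T(\lambda)$.

## III. Main Result

**Theorem 1.** *Let $r=\min(m,3)$ and $n\ge2r+1$. There are $\varepsilon_0>0$ and $c\ge0$, depending only on $A,B,Q,R,\lambda_0$, such that for $0<\varepsilon<\varepsilon_0$:*

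*(i) Every model satisfying Assumption 1 has $e(S)\ge r\varepsilon/3-c\,\varepsilon^{3/2}$.*

*(ii) Some model satisfying Assumption 1 has $e(S)\le r\varepsilon/3$. For $m\ge3$ it is the frozen model.*

*If $n\ge m+r+1$, which is automatic for $m\le3$, then one can take $c=0$, and the least error is exactly $r\varepsilon/3$.*

*Proof.* Steps 1–4 prove (i), and Step 5 proves (ii).

**Step 1: The form of $S$.** We claim that for $\lambda\succ0$,
$$S(\lambda)=S_0(\lambda)-\sum_j g_j(\lambda)\,u_ju_j^\top, \tag{6}$$
where the sum is finite, $S_0$ is affine, the $g_j$ are scalar convex functions and the $u_j$ are constant vectors.

It suffices to treat one block. Call one of its affine maps *active* if it is least at some $\lambda\succ0$. Let $d$ be the difference of two distinct active maps. The sets $\{d\succeq0\}$ and $\{d\preceq0\}$ are closed and nonempty in $\operatorname{int}\mathcal X$, and they cover it. By connectedness, $d$ vanishes at an interior point. Its range on $\mathbb S^n$ is therefore a subspace contained in $\mathcal X\cup-\mathcal X$. The trace is injective on such a subspace, so $d=\ell k$ with $\ell$ a scalar affine function and $k\succeq0$.

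Fix an active map $a_0$ and write every other one as $a=a_0+\ell_ak_a$. If all $k_a$ are proportional, rescale them to a common $k\succeq0$. The block minimum is then $a_0+\min(0,\inf_a\ell_a)\,k$.

Otherwise, some $k_a,k_b$ are not proportional. For any such pair, $\ell_ak_a-\ell_bk_b$ has one-dimensional range only if $\ell_a,\ell_b$ are proportional. Every other $k_{a'}$ fails to be proportional to $k_a$ or to $k_b$, so all the functions $\ell_{a'}$ are multiples of one $\ell$. The active maps thus have the form $a_0+\ell k'$. Since $\ell$ takes both signs in $\operatorname{int}\mathcal X$, the matrices $k'$ have a least element $k_-$ and a greatest element $k_+$. The block minimum is $a_0+\ell k_-+\min(\ell,0)(k_+-k_-)$.

In both cases we obtain an affine map plus a concave function times a positive semidefinite matrix. Splitting that matrix into rank-one terms gives (6).

**Step 2: A slice of $\Omega_\varepsilon$.** This step holds for any $r$ with $1\le r\le m$ and $2r+1\le n$. Put
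$$w=F^\top(\lambda-\lambda_0)F,\qquad C=F^{-1}BH_{\lambda_0}^{-1/2}.$$
Since $H_\lambda(K_0-K_\lambda)=B^\top(\lambda-\lambda_0)F$, equation (3) gives
$$\Delta(\lambda)=wC(I+C^\top wC)^{-1}C^\top w. \tag{7}$$
Order an orthonormal eigenbasis of $CC^\top$ by decreasing eigenvalue. Let $V$ contain the first $r$ vectors and $U$ the last $r+1$, with diagonal eigenvalue matrices $\Sigma_V\succ0$ and $\Sigma_U$. Then $U^\top V=0$. For $Z\in\mathcal B_r$, define $\lambda(Z)$ by
$$w=\theta\big(UZ\Sigma_V^{-1/2}V^\top+V\Sigma_V^{-1/2}Z^\top U^\top\big).$$
This is affine in $Z$, satisfies $\operatorname{tr}w=0$, and gives
$$wCC^\top w=\theta^2\big(UZZ^\top U^\top+V\Sigma_V^{-1/2}Z^\top\Sigma_UZ\Sigma_V^{-1/2}V^\top\big)\preceq\theta^2I.$$
By (7), $\Delta=wCC^\top w+O(\theta^3)$ uniformly in $Z$. Take $\theta^2=2\varepsilon-c'\varepsilon^{3/2}$ with $c'$ large enough. For small $\varepsilon$ we then have $\lambda(Z)\in\Omega_\varepsilon$, $\lambda(Z)\succ0$, and
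$$\|U^\top\Delta(\lambda(Z))U-2\varepsilon ZZ^\top\|\le c\,\varepsilon^{3/2}. \tag{8}$$
If $n\ge m+r+1$, then $C^\top U=0$ and hence $C^\top wC=0$. There is then no remainder, and we take $c=c'=0$.

For any exact model define
$$G(Z)=\frac1{2\varepsilon}\,U^\top\big[T_{K_0}(\lambda(Z))-S(\lambda(Z))\big]U. \tag{9}$$
It follows from (8) that
$$e(S)\ge2\varepsilon\sup_{Z\in\mathcal B_r}\|G(Z)-ZZ^\top\|-c\,\varepsilon^{3/2}. \tag{10}$$

**Step 3: An averaging inequality.** Now $r\le3$. By (6), $G$ is an affine map plus finitely many terms $g(Z)uu^\top$, with $g$ continuous and convex and $u\in\mathbb R^{r+1}$ a unit vector.

Let $\nu$ be uniform on the unit sphere of $\mathbb R^{r+1}$. Given $\nu$, let $W$ be a uniformly distributed isometry from $\mathbb R^r$ onto $\nu^\perp$. Let $\xi\in\mathbb R^{r+1}$ and $\eta\in\mathbb R^r$ be uniform unit vectors and let $s\sim\mathrm{Beta}(\frac r2,\frac{3-r}2)$, these three being independent. We claim that
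$$\mathbb E\big[\nu^\top G(W)\nu\big]\ \ge\ \mathbb E\big[\xi^\top G(\sqrt s\,\xi\eta^\top)\xi\big]. \tag{11}$$

A constant term contributes equally to both sides. A linear term contributes zero to both, by the symmetries $W\mapsto-W$ and $\eta\mapsto-\eta$. It remains to treat $G=g\,uu^\top$. For $p^2+q^2\le1$ put
$$\phi(p,q)=\mathbb E\,g\big((pu+q\omega)\eta^\top\big),$$
where $\omega$ is an independent uniform unit vector in $u^\perp$. This function is convex and even in $q$, so it is nondecreasing in $|q|$.

The variable $(u^\top\xi)^2$ has law $\mathrm{Beta}(\frac12,\frac r2)$. Weighting by $(r+1)(u^\top\xi)^2$ changes this law to $\mathrm{Beta}(\frac32,\frac r2)$. Let $\beta$ have the latter law and be independent of $s$. The sign of $u^\top\xi$ can be absorbed into $\omega$ and $\eta$, so $r+1$ times the right side of (11) equals
$$\mathbb E\,\phi\big(\sqrt{s\beta},\sqrt{s-s\beta}\,\big). \tag{12}$$

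For the left side, let $z$ be the normalized projection of $u$ onto $\nu^\perp$. Given $\nu$, the matrices $W$ and $(2zz^\top-I)W$ have the same law. Their midpoint is $z(W^\top z)^\top$, and $W^\top z$ is a uniform unit vector. Convexity therefore gives
$$\mathbb E[g(W)\mid\nu]\ge\mathbb E[g(z\eta^\top)\mid\nu],$$
with $\eta$ independent of $\nu$. With $b=(u^\top\nu)^2$ we have $z=\sqrt{1-b}\,u+\sqrt b\,\omega$, where $\omega$ is a uniform unit vector in $u^\perp$ independent of $b$. Weighting by $(r+1)b$ shows that $r+1$ times the left side of (11) is at least
$$\mathbb E\,\phi\big(\sqrt{1-\beta},\sqrt\beta\,\big). \tag{13}$$
Both $1-\beta$ and $s\beta$ have law $\mathrm{Beta}(\frac r2,\frac32)$. Hence (13) equals $\mathbb E\,\phi(\sqrt{s\beta},\sqrt{1-s\beta})$, which is at least (12) since $s\le1$. This proves (11).

**Step 4: The lower bound.** Let $\delta=\sup_{\mathcal B_r}\|G(Z)-ZZ^\top\|$. Since $W^\top\nu=0$, the left side of (11) is at most $\delta$. The right side is at least $\mathbb Es-\delta=r/3-\delta$. Thus $2\delta\ge r/3$, and (10) gives (i).

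**Step 5: The upper bound.** For $m\ge3$ use the frozen model. For $m\le2$, let
$$\Phi(X)=\tfrac13\big(2X+(\operatorname{tr}X)I\big)=\tfrac13\,\mathbb E\big[(v^\top Xv)vv^\top\big],$$
where $v$ is a standard Gaussian vector. Integrating out $|v|$ and applying Carathéodory's theorem gives finitely many vectors $u_i$ with $\Phi(X)=\sum_{i=1}^N(u_i^\top Xu_i)u_iu_i^\top$ for all $X\in\mathbb S^n$.

Let every $\mathcal P_i$ be the ball of gains $\|K-K_0\|^2\le2\varepsilon\|R^{-1}\|$. By (3), it contains $K_\lambda$ for all $\lambda\in\Omega_\varepsilon$. Define
$$\begin{aligned}h(P)+\mathcal A_P^*\lambda={}&T_{K_0}(\lambda)+\Big[\frac{m\varepsilon}3+\tau\operatorname{tr}\big(F^\top(\lambda-\lambda_0)F\big)\Big]I\\&+\sum_{i=1}^N\Big(u_i^\top\big[T_{P_i}(\lambda)-T_{K_0}(\lambda)\big]u_i\Big)u_iu_i^\top,\end{aligned} \tag{14}$$
and assign the first line to the first block. Within block $i$, values differ by multiples of $u_iu_i^\top$, so Assumption 1 holds.

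The second line of (14) is affine in $\lambda$ with coefficients $O(\sqrt\varepsilon)$, uniformly in $P$. Since $F$ is invertible, taking $\tau$ to be a large enough multiple of $\sqrt\varepsilon$ makes $\mathcal A_P^*$, and hence $\mathcal A_P$, preserve $\mathcal X$. Also $h(P)=Q+K_0^\top RK_0+O(\sqrt\varepsilon)\succ0$. Thus (14) is a model for small $\varepsilon$.

For $\lambda\in\Omega_\varepsilon$ the trace term vanishes and each block is minimized by $K_\lambda$. Therefore
$$S-T=\frac{m\varepsilon}3I+\Delta-\Phi(\Delta)=\frac13\Big[m\varepsilon I-\big((\operatorname{tr}\Delta)I-\Delta\big)\Big].$$
As $\Delta$ has rank at most $m$, we have $0\preceq(\operatorname{tr}\Delta)I-\Delta\preceq2m\varepsilon I$. Hence $e(S)\le m\varepsilon/3$. ∎

*Remark III.1.* The lower bound uses only the form (6), and not cone invariance or positivity of the cost. Steps 2–4 with $r=1$ show that, for every $m\ge1$ and $n\ge3$, the operator $T$ is at positive distance from all models satisfying Assumption 1.

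## IV. Examples

We first remove the restriction to small $\varepsilon$ in a fully actuated case, $m=n$ being the setting used for LQR in [1]. We then return to SSP and LDP.

### A. The integrator

Let $A=B=R=I$ and $0<a<b$. Define
$$e_{a,b}(S)=\sup_{aI\preceq\lambda\preceq bI}\|S(\lambda)-T(\lambda)\|,\qquad\varepsilon_{a,b}=\frac12\Big(\frac1{\sqrt{1+a}}-\frac1{\sqrt{1+b}}\Big)^2.$$

**Proposition IV.1.** *If $n\ge7$, the minimum of $e_{a,b}(S)$ over all models satisfying Assumption 1 is $\varepsilon_{a,b}$. It is attained by a model with a single action.*

*Proof.* Put $\mu=\sqrt{(1+a)(1+b)}$, $\rho=\sqrt{(1+b)/(1+a)}$ and $\kappa=\rho+\rho^{-1}-2$, so that $2\varepsilon_{a,b}=\kappa/\mu$. Take $\lambda_0=(\mu-1)I$ and $X=(I+\lambda)/\mu$. The interval becomes $\rho^{-1}I\preceq X\preceq\rho I$, and (3) gives
$$\Delta=\mu^{-1}(X+X^{-1}-2I),\qquad0\preceq\Delta\preceq2\varepsilon_{a,b}I.$$
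Thus $T_{K_0}-\varepsilon_{a,b}I$ has error at most $\varepsilon_{a,b}$. It is a model, because $K_0^\top K_0=(1-\mu^{-1})^2I\succeq2\varepsilon_{a,b}I$.

For $2r+1\le n$ and $Z\in\mathcal B_r$, consider the slice
$$X(Z)=\begin{bmatrix}I_{r+1}&\sqrt\kappa\,Z\\\sqrt\kappa\,Z^\top&(1+\kappa)I_r\end{bmatrix}\oplus I_{n-2r-1}.$$
A singular value decomposition of $Z$ reduces this matrix to ones and to $2\times2$ blocks with trace $\rho+\rho^{-1}$ and determinant at least $1$. The slice therefore lies in the interval. Let $U$ select the first $r+1$ coordinates. A Schur complement gives
$$U^\top\Delta U=2\varepsilon_{a,b}\,\chi_\kappa(ZZ^\top),\qquad\chi_\kappa(x)=\frac x{1+\kappa(1-x)}. \tag{15}$$
Take $r=3$ and define $G$ by (9) with $\varepsilon=\varepsilon_{a,b}$. Then $s=1$ in (11). At all points where (11) evaluates $G$, the matrix $ZZ^\top$ is a projection, so $\chi_\kappa(ZZ^\top)=ZZ^\top$. The argument of Step 4 yields $e_{a,b}(S)\ge\varepsilon_{a,b}$. ∎

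### B. SSP and LDP as approximations

Suppose that the quadratic form $\lambda$ is evaluated on a finite grid and that the Bellman operator of an SSP or LDP on this grid is applied. The results $f_j(\lambda)$ are concave in $\lambda$. Suppose they are reassembled as $S_0(\lambda)+\sum_jf_j(\lambda)k_j$, with $S_0$ affine and $k_j\succeq0$. This is a matrix analog of the averagers of [15].

Such a scheme has the form (6). The lower bounds of Theorem 1 and Proposition IV.1 therefore apply, however fine the grid is. A linear reconstruction that beats them must use weights $k_j$ that are not positive semidefinite.

## V. Finite Action Sets

One could try to keep exactness with finitely many actions while giving up the decomposition. This does produce new operators.

*Remark V.1.* Let $k_1+k_2=k_3+k_4=I_2$ for four distinct rank-one projections. Put $G(p,q)=p_+k_1+(p+q)_+k_2$ for $q\ge0$ and $G(p,q)=p_+k_3+(p-q)_+k_4$ for $q\le0$, where $p_+=\max(p,0)$. This continuous map has positive semidefinite slope jumps along five rays, so it is the greatest of its five affine pieces. For large $\tau$,
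$$S(\lambda)=(1+\tau\operatorname{tr}\lambda)I-G(\lambda_{11}-\lambda_{22},\lambda_{12})$$
is thus an exact model with five actions. Four of the jumps are multiples of $k_1,\dots,k_4$. In a representation (6), restricted to $\operatorname{tr}\lambda=2$, each $g_j$ could bend along at most one of these four rays and along the fifth. These two rays are never opposite, so every $g_j$ would be affine. No such representation exists.

The extra freedom gains little.

**Theorem 2.** *Let $1\le r\le m$ and $2r+1\le n$. There are $\varepsilon_0>0$ and $c\ge0$, depending only on $r,A,B,Q,R,\lambda_0$, such that every exact model with finite $\mathcal P$ satisfies*
$$e(S)\ge\max\Big\{\frac r{r+2},\ 1-2^{3-r/6}\Big\}\,\varepsilon-c\,\varepsilon^{3/2}\qquad(0<\varepsilon<\varepsilon_0).$$
*If $n\ge m+r+1$, one can take $c=0$. For the integrator, every such model also satisfies $e_{a,b}(S)\ge(1-2^{3-r/6})\,\varepsilon_{a,b}$ for all $0<a<b$.*

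For these models, the map (9) is the greatest of finitely many affine maps on a neighborhood of $\mathcal B_r$. By (10) and (15), the theorem follows from the next proposition.

**Proposition V.1.** *Let $G$, with values in $\mathbb S^{r+1}$, be the greatest of finitely many affine maps at every point near $\mathcal B_r$. For $\kappa\ge0$, let $\delta=\sup_{\mathcal B_r}\|G(Z)-\chi_\kappa(ZZ^\top)\|$. Then $2\delta\ge1-2^{3-r/6}$. If $\kappa=0$, then also $2\delta\ge r/(r+2)$.*

*Proof.* **Step 1: A differential inequality.** The map $G$ equals one of its affine maps wherever that map has the largest trace. It is therefore continuous and affine on polyhedral cells. Two pieces meeting along a wall $\{\ell=\text{const}\}$ agree there, and each dominates the other on its own side. They thus differ by $(\ell-\text{const})k$ with $k\succeq0$.

Consequently, the distributional Hessian $D^2G[Y,Y']$ is a sum of terms $\ell(Y)\ell(Y')k$ times positive measures on the walls. For all directions $Y,Y'$ and vectors $p,q$ this gives
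$$q^\top D^2G[Y,Y]\,q-2\,p^\top D^2G[Y,Y']\,q+p^\top D^2G[Y',Y']\,p\ge0, \tag{16}$$
since each wall contributes the quadratic form of $k$ at $\ell(Y)q-\ell(Y')p$. This is a real version of the test in [13].

Mollification preserves (16) and changes $\delta$ arbitrarily little. Averaging $O^\top G(OZO')O$ over orthogonal $O,O'$ preserves (16) and does not increase $\delta$. We may therefore assume that $G$ is smooth, satisfies (16), and obeys $G(OZO')=OG(Z)O^\top$. In particular, it depends only on $ZZ^\top$.

Let $Z$ be diagonal with entries $\sigma_i=\sqrt{x_i}\in[0,1]$ and a zero last row. By sign symmetry, $G(Z)$ is diagonal. Its entries $\gamma_1,\dots,\gamma_{r+1}$ are permuted along with the $x_i$, and
$$|\gamma_i-\chi_\kappa(x_i)|\le\delta,\qquad x_{r+1}:=0. \tag{17}$$
Each $\gamma_j$ is even in $\sigma_i$, and convex in it by (16). Hence it is nondecreasing in $x_i$.

**Step 2: The bound $r/(r+2)$.** Let $\kappa=0$. Replace column $j$ of $Z$ by a vector $z=(z_1,z_2)$ in the plane spanned by $e_j,e_{r+1}$, and put $t=|z|$. By symmetry, the compression of $G$ to this plane is $\hat G=\beta(t)I+\alpha(t)zz^\top$. At $z=(t,0)$, inequality (16) gives
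$$0\le\partial_1^2\hat G_{22}-2\partial_1\partial_2\hat G_{12}+\partial_2^2\hat G_{11}=\beta''+\frac{\beta'}t-t\alpha'-2\alpha=\frac{(t\beta'-t^2\alpha)'}t.$$
Here $\beta=\gamma_{r+1}$ and $t^2\alpha=\gamma_j-\gamma_{r+1}$. Both $t\beta'$ and $t^2\alpha$ tend to zero with $t$, so
$$\sigma_j\,\frac{\partial\gamma_{r+1}}{\partial\sigma_j}\ge\gamma_j-\gamma_{r+1}.$$
Let $v(t)$ be the value of $\gamma_{r+1}$ at $\sigma=(t,\dots,t)$. Summing over $j$ and using (17) gives $(t^rv)'\ge rt^{r-1}(t^2-\delta)$. Integrating, $\delta\ge v(1)\ge r/(r+2)-\delta$.

**Step 3: Two eigenvalues.** From now on $\kappa\ge0$ is arbitrary and $x_r=0$. Let $1>x_i>x_j>0$, and place $z=z_1e_i+z_2e_j$ in the empty column $r$. This adds $zz^\top$ to $ZZ^\top$. Up to $O(|z|^4)$, the eigenvalues $x_i,x_j$ increase by $z_1^2,z_2^2$, and their eigenvectors rotate by the angle $z_1z_2/(x_i-x_j)$. By the symmetry of $G$, at $z=0$,
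$$\frac{\partial^2G_{jj}}{\partial z_1^2}=2\frac{\partial\gamma_j}{\partial x_i},\qquad\frac{\partial^2G_{ii}}{\partial z_2^2}=2\frac{\partial\gamma_i}{\partial x_j},\qquad\frac{\partial^2G_{ij}}{\partial z_1\partial z_2}=\frac{\gamma_i-\gamma_j}{x_i-x_j}.$$
Applying (16) to all multiples $p$ of $e_i$ and $q$ of $e_j$ gives
$$\frac{\partial\gamma_j}{\partial x_i}\,\frac{\partial\gamma_i}{\partial x_j}\ge\frac14\Big(\frac{\gamma_i-\gamma_j}{x_i-x_j}\Big)^2. \tag{18}$$

**Step 4: Two groups of six eigenvalues.** Call $x/(1-x)$ the *odds* of $x$. Let $\mathcal I,\mathcal J$ be disjoint sets of six indices below $r$. Fix $o>0$ and put $f(t)=o/(o+1-\sqrt3\,t)$. For $0\le\theta\le\pi/6$, set
$$x_i=\xi(\theta)=f(\tan\theta)\quad(i\in\mathcal I),\qquad x_j=\zeta(\theta)=f(-\cot\theta)\quad(j\in\mathcal J),$$
and keep the other coordinates fixed. Then $\xi$ increases from the point with odds $o$ to $1$, while $\zeta<\xi$ increases from $0$ to the point with odds $o/4$. The quotient $\xi'\zeta'/(\xi-\zeta)^2$ is invariant under fractional linear maps, and equals $1$ for the pair $(\tan\theta,-\cot\theta)$. Hence $\xi'\zeta'=(\xi-\zeta)^2$.

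Let $\gamma_{\mathcal I}(\theta)$ and $\gamma_{\mathcal J}(\theta)$ be the common values of the $\gamma_i$ on the two groups. We claim that
$$\gamma_{\mathcal I}(0)\le\gamma_{\mathcal J}(\pi/6). \tag{19}$$
Suppose instead that $\gamma_{\mathcal I}(0)>\tau>\gamma_{\mathcal J}(\pi/6)$. Both functions are nondecreasing, so $p=\gamma_{\mathcal I}-\tau$ and $q=\tau-\gamma_{\mathcal J}$ are positive on the whole path. For $0<\theta<\pi/6$, $i\in\mathcal I$ and $j\in\mathcal J$, symmetry and monotonicity give
$$p'\ge6\zeta'\,\frac{\partial\gamma_i}{\partial x_j},\qquad-q'\ge6\xi'\,\frac{\partial\gamma_j}{\partial x_i}.$$
By (18), $-p'q'\ge9(p+q)^2$. The arithmetic-geometric mean inequality now yields
$$\frac d{d\theta}\arctan\sqrt{p/q}=\frac{p'q-pq'}{2\sqrt{pq}\,(p+q)}\ge\frac{\sqrt{-p'q'}}{p+q}\ge3.$$
This angle would increase by at least $\pi/2$ while staying in $(0,\pi/2)$. The contradiction proves (19).

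**Step 5: Iteration.** The exponential bound is trivial for $r\le18$. Otherwise, let $L=\lfloor(r-1)/6\rfloor-1\ge r/6-2$, and choose $L+1$ disjoint groups of six indices below $r$. Start with the first group at odds $(1+\kappa)2^L$ and all other coordinates zero.

Apply (19) to groups one and two, then to groups two and three, and so on. Each path starts where the previous one ends, and the last group finishes at odds $(1+\kappa)2^{-L}$. Since $\chi_\kappa$ divides odds by $1+\kappa$, inequality (17) gives
$$\frac{2^L}{2^L+1}-\delta\le\frac1{2^L+1}+\delta.$$
Hence $2\delta\ge1-2^{1-L}\ge1-2^{3-r/6}$. ∎

*Remark V.2.* For $m=1$ and $n\ge3$, Theorem 2 is sharp. Replacing each $\mathcal P_i$ in (14) by a fine finite subset gives exact models with finitely many actions and error arbitrarily close to $\varepsilon/3$.

## VI. Conclusions

Total ordering accounts for the exact solutions of SSP and LDP, but it does not account for that of LQR, even approximately. In the setting of Theorem 1 with enough states, the best totally ordered decomposition retains one third of the error of a frozen gain with one input, two thirds with two inputs, and all of it with three or more. Arbitrary exact models with finitely many actions can remove only a fraction that is exponentially small in $\min(m,n/2)$, as $\varepsilon\to0$.

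For finite action sets we have found the exact distance only when $m=1$. We do not know whether the exponential rate is sharp, or whether the improvement vanishes entirely beyond some dimension.
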